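# The Minimal Number of Collisions in Multi-Player Bandits without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besson and Kaufmann asked what decentralization costs in multi-player bandits, and how many collisions an efficient algorithm must suffer. We answer both questions for players who only observe sensing information, and who can therefore neither detect collisions nor use them to communicate. When the means are drawn from any continuous positive density, our algorithm DodgeTopM has average regret $(\kappa+o(1))\log^2T$, where $\kappa$ is the optimal constant for a *centralized* controller. The best previous guarantee in this model was of order $\sqrt T$. The algorithm makes $O(\log T)$ collisions on average, and it makes them on purpose, because players on the same arm see the same sample. We prove that these unobserved collisions are necessary: every strategy with $o(\log T)$ collisions on average has average regret at least $T^{1/2-o(1)}$. We also obtain polylogarithmic instance-dependent regret together with $\widetilde O(\sqrt T)$ worst-case regret, which is known to be impossible when colliding players see independent samples.

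**Keywords:** Multi-Armed Bandits; Decentralized algorithms; Collisions; Bayesian regret; Cognitive Radio.

## 1. Introduction

In a stochastic Multi-Armed Bandit, a learner repeatedly samples one of $K$ unknown distributions and tries to collect as much reward as possible. The best achievable performance is known precisely. The regret after $T$ rounds grows like $\log T$ on a fixed instance (Lai and Robbins, 1985), and like $\log^2T$ on average over a smooth prior (Lai, 1987).

Cognitive Radio leads to a version with $M$ learners. Each device senses one channel per round, and devices that transmit on the same channel collide and earn nothing. A central controller would face a bandit with multiple plays (Anantharam et al., 1987). Without one, the devices must both find the $M$ best channels and divide them (Liu and Zhao, 2010; Anandkumar et al., 2011).

Besson and Kaufmann (2018) proposed a factor $M$ as the price of this decentralization. They also found that collisions dominate the regret of their algorithms, and asked for a lower bound on the number of collisions of any efficient strategy. It was soon discovered that collisions can carry messages (Boursier and Perchet, 2019). With such messages, the centralized regret is attainable when collisions are observed (Wang et al., 2020), and logarithmic regret is attainable from rewards alone (Huang et al., 2022). See Boursier and Perchet (2024) for a survey.

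The original questions remain for players who really cannot communicate. Bubeck and Budzinski (2020) identified a topological obstruction in this setting: the best arms cannot be assigned to the players continuously in the means. They, and then Bubeck et al. (2021) for all $M$ and $K$, nevertheless obtained regret $\widetilde O(\sqrt T)$ with no collision at all, with high probability. Liu and Sellke (2022) characterized the achievable gap-dependent guarantees and attained all of them without collisions. This suggests that a collision that nobody observes is useless. Their lower bound, however, assumes that players on the same arm see *independent* samples. In the models of Besson and Kaufmann (2018) and Bubeck et al. (2021), a channel has a single state, and everyone who senses it sees that state.

We show that this difference changes the answer. Our contributions are as follows.

- **Decentralization is asymptotically free.** Without any communication, the average regret can match the centralized optimum, including the constant (Theorem 10). For uniformly drawn means it is equivalent to $\frac{M(K-M)}{2(K+1)}\log^2T$.
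- **The minimal number of collisions is $\Theta(\log T)$.** More generally, with $n$ collisions on average, the best average regret decreases from about $\sqrt T$ like $e^{-\Theta(n)}$, up to factors $T^{o(1)}$, until it reaches the centralized rate (Theorems 6 and 11).
- **The cost of coordination is governed by a second gap**, the distance $\Gamma$ between the $(M-1)$-th and $(M+1)$-th best means. Order $\Gamma^{-2}$ collisions suffice whatever the horizon, and are locally necessary (Theorems 5 and 9).

The algorithm rests on a test whose threshold is steered away from the true mean by a few shared samples. The lower bound runs many copies of the players on a ring.

Section 2 presents the model and Section 3 the lower bounds. The algorithm is described in Section 4 and its guarantees are given in Section 5. All proofs are in the appendices.

## 2. Multi-Player Bandit Model with Sensing Only

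Let $2\le M<K\le T$. Arm $k$ has mean $\mu_k\in[0,1]$, and the variables $Y_{k,t}\sim\mathrm{Bernoulli}(\mu_k)$ are independent. In round $t$, player $j$ selects an arm $A^j(t)$. Her reward $r^j(t)$ is $Y_{A^j(t),t}$ if she is alone on this arm, and $0$ otherwise.

Under **sensing only** feedback, she observes $Y_{A^j(t),t}$ and nothing else. No player can influence what another one sees. The players know $K$, $M$, $T$ and their own rank $j$. They may share a random seed, which can be taken to include all private randomness.

Unless it is called *centralized*, a strategy $\rho=(\rho^1,\dots,\rho^M)$ is of this kind. It can also be run under the two feedback models with sensing of Besson and Kaufmann (2018). A centralized strategy may use the observations of all players.

Write $\mu_1^*\ge\dots\ge\mu_K^*$ for the sorted means. The regret is
$$R_T(\mu)=T\sum_{k=1}^M\mu_k^*-\mathbb E_\mu\Big[\sum_{t=1}^T\sum_{j=1}^M r^j(t)\Big].$$
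It is the expected sum of the *losses* of the rounds. The loss of a round is $\sum_{k\le M}\mu_k^*$ minus the total mean of the arms selected by exactly one player, and it lies in $[0,M]$.

Let $\mathcal C_T(\mu)$ be the expected number of rounds with a collision. Counting colliding players instead changes it by a factor between $2$ and $M$.

**Definition 1.** For $k>M$ let $\Delta_k=\mu_M^*-\mu_k^*$. Let
$$\Delta=\mu_M^*-\mu_{M+1}^*,\qquad \Gamma=\mu_{M-1}^*-\mu_{M+1}^*\ \ge\Delta .$$
Set $\Delta_{k,T}=\max(\Delta_k,T^{-1/2})$ and $\Gamma_T=\max(\Gamma,T^{-1/2})$.

On a fixed instance with $\Gamma>0$, the number of collisions need not grow with $T$ (Theorem 9). To see which collisions are unavoidable, we average over instances, as in the experiments of Besson and Kaufmann (2018) with uniformly drawn means.

**Definition 2.** Fix a continuous positive density $f$ on $[0,1]^K$, and set
$$\overline R_T=\int R_T(\mu)f(\mu)\,d\mu,\qquad \overline{\mathcal C}_T=\int\mathcal C_T(\mu)f(\mu)\,d\mu .$$

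Positive constants $c,C$ may change from line to line. The notation $\widetilde O$ hides factors polynomial in $K$ and $\log T$, and $\mathrm{kl}$ is the Bernoulli Kullback-Leibler divergence. In asymptotic statements, the strategy may depend on $T$.

## 3. Lower Bounds on the Regret and on the Collisions

### 3.1 The Centralized Benchmark

Let $\mu_{-k}$ be the vector of means other than $\mu_k$, and let $\nu_k$ be its $M$-th largest entry. Let $f_k(\delta)$ be the value of $f$ when $\mu_k=\nu_k-\delta$. Define
$$\kappa_f=\frac12\sum_{k=1}^K\int\nu_k(1-\nu_k)\,f_k(0)\,d\mu_{-k}.$$
For the uniform density, $\nu_k\sim\mathrm{Beta}(K-M,M)$, so $\kappa_f=\frac{M(K-M)}{2(K+1)}$. The following is the multiple-play form of the bound of Lai (1987).

**Proposition 3.** *Every strategy, even a centralized one, has $\overline R_T\ge(\kappa_f-o(1))\log^2T$.* (Proved in Appendix A.1)

### 3.2 Collisions Are Necessary

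Coordination is hard when three arms compete for the last two places. Following Bubeck and Budzinski (2020), we consider circles of instances around such a tie.

**Definition 4.** Let $\Omega$ be the set of vectors $\omega=(m,\mu_4,\dots,\mu_K)$ with $m\in[0.4,0.6]$, with $\mu_k\in[0.8,0.9]$ for $4\le k\le M+1$, and with $\mu_k\in[0.1,0.2]$ for $k>M+1$. The *circle* with parameter $\omega\in\Omega$ and radius $g\in(0,0.1]$ consists of the instances $\mu(\varphi)$ whose first three means are
$$\mu_k(\varphi)=m-g\cos(\varphi-2\pi k/3),\qquad k=1,2,3.$$
We write $\langle F\rangle$ for the average of $F(\mu(\varphi))$ over $\varphi\in[0,2\pi]$.

On a circle, $\Gamma\in[3g/2,\sqrt3g]$. Moreover $\Delta=\sqrt3g\sin\psi$, where $\psi$ is uniform on $[0,\pi/3]$ when $\varphi$ is uniform. A round with a collision has loss at least $0.3$, so $R_T\ge0.3\,\mathcal C_T$.

**Theorem 5.** *There are $c,C>0$, depending only on $M$, such that for every strategy, every circle and every $\varepsilon\in[(\log T)^{-1/2},1]$,*
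$$\big\langle\sqrt{\mathcal C_T}\big\rangle\le\frac{c\,\varepsilon}{g}\quad\Longrightarrow\quad\langle R_T\rangle\ge c\min\big(gT,\varepsilon\sqrt T\big)\,e^{-C\varepsilon\sqrt{\log T}}.$$
(Proved in Appendix A.2)

Take $\varepsilon=1$ and $g\ge T^{-1/2}$. On average over the circle, a strategy either makes $\Omega(\Gamma^{-2})$ collisions or has regret at least $T^{1/2-o(1)}$.

Earlier lower bounds give each player her own independent sample of every arm. This reduction is not available here, since the players decide adaptively which samples they share. We instead connect copies of the players in a ring, a device from impossibility proofs in distributed computing (Angluin, 1980; Fischer et al., 1986). The main step is to bound the statistical distance between the ring and a true run in terms of the number of collisions.

Circles of radius about $g$ have prior mass of order $g^2$, and they need order $g^{-2}$ collisions. Each scale thus consumes a constant part of the collision budget. This gives the next result.

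**Theorem 6.** *There is $C=C(M,K,f)$ such that every strategy satisfies*
$$\overline R_T\ge\sqrt T\,\exp\big(-C\,\overline{\mathcal C}_T-C\sqrt{\log T}\big).$$
(Proved in Appendix A.3)

If colliding players saw independent samples, the conclusion of Theorem 5 would hold without its hypothesis, as explained at the end of Appendix A.2. Every strategy would then have $\overline R_T\ge T^{1/2-o(1)}$.

The regret bound of Besson and Kaufmann (2018) involves inverse *squared* gaps. With sensing only, this exponent cannot be lowered, even with shared samples.

**Corollary 7.** *For $\beta<2$, no strategy has $R_T(\mu)\le T^{o(1)}\Delta^{-\beta}$ uniformly in $\mu$.* (Proved in Appendix A.4)

## 4. A New Algorithm for Multi-Player Bandits

### 4.1 A Threshold That Avoids the Mean

Suppose that all players know an interval $J\ni\mu_k$ of length $\ell$, and want to agree on a shorter one. If they compare private estimates with a threshold, they disagree whenever $\mu_k$ is close to it.

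A random threshold makes this unlikely (Bubeck and Budzinski, 2020; Impagliazzo et al., 2022), but only polynomially so in the sample size. Sharing data is another route to agreement, studied for replicable learning by Hopkins et al. (2025). Here, sharing a whole sample would cost order $\ell^{-2}\log T$ collisions. The following test can reduce this to order $\ell^{-2}$.

**Parameters.** Given a depth $h$, set $a_h=3\log T$ and $a_i=\max(1,\log a_{i+1})$ for $1\le i<h$. Let $h^*$ be the smallest depth for which $a_1=1$. We always take $h\le h^*$. Note that $h^*\le\log^*T+O(1)$, where $\log^*$ is the iterated logarithm, so $9^{h^*}=O(\log\log T)$. Set
$$w_i=\ell\,3^{-i-1},\qquad n_i=\big\lceil32(a_i+3i)/w_i^2\big\rceil .$$

**The threshold.** Reserve $h$ successive blocks of rounds, called *meetings*, of lengths $n_1,\dots,n_h$. Let $z_i$ be the average of $Y_{k,t}$ over meeting $i$, whether or not anybody observes it.

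Let $I_0$ be the middle third of $J$. If $z_i$ is at least the midpoint of $I_{i-1}$, let $I_i$ be the left third of $I_{i-1}$. Otherwise let it be the right third. Thus $I_i$ has length $w_i$. The threshold $\theta$ is the midpoint of $I_h$.

**The Dodge test.** Before the meetings, player $j$ forms an average $x^j$ of $n_h$ samples of arm $k$. She *attends* meeting $i$, by selecting arm $k$ throughout it, if and only if
$$\mathrm{dist}(x^j,I_{i-1})\le w_h/4 .$$
The intervals are nested, so once she skips a meeting she skips all later ones. The rule therefore uses only her own observations.

Let $I$ be the last interval she has computed. She outputs the left two thirds of $J$ if $x^j$ is below the midpoint of $I$, and the right two thirds otherwise.

A player usually leaves early and never learns $\theta$. She does learn on which side of $\theta$ the mean lies, and this fact is the same for everyone.

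**Lemma 8.** *Suppose all players start with the same interval $J\ni\mu_k$. There is an event $G$, of probability at least $1-M/T^3$, on which they all output the same interval and it contains $\mu_k$. If $X$ is the number of meeting rounds attended by at least one player, then for a universal constant $C$,*
$$\mathbb E[X\mathbb 1_G]\le\frac{Ca_1}{\ell^2},\qquad\sum_{i=1}^hn_i\le\frac{C\,9^h\log T}{\ell^2}.$$
(Proved in Appendix B.1)

We say that the test *succeeds* when $G$ occurs.

### 4.2 The DodgeTopM Algorithm

The players use the test to accept and reject arms, in the manner of Bubeck et al. (2013). They stop as soon as $M-1$ arms are accepted. The remaining exploration is left to one player, as in Wang et al. (2020). Since she competes for a single place, she never has anything to report.

Let $\mathcal A$ be the set of accepted arms, $\mathcal B$ the set of active arms, and $M'=M-|\mathcal A|$. The *rotation* is a cycle of $M|\mathcal B|$ rounds, indexed by $(u,v)\in\mathbb Z_M\times\mathbb Z_{|\mathcal B|}$. In round $(u,v)$, list the arms of $\mathcal A$, followed by $M'$ cyclically consecutive arms of $\mathcal B$ starting from the $v$-th. Player $j$ selects entry $j+u$ modulo $M$ of this list. The rotation has no collision, and every player samples every active arm in each cycle.

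> **Algorithm 1: DodgeTopM with depth $h$, for player $j$.**
>
> Start with $\mathcal A=\emptyset$, $\mathcal B=\{1,\dots,K\}$ and $J_k=[0,1]$ for all $k$.
>
> **First stage.** For $p=0,1,\dots$, as long as $M'\ge2$, run phase $p$ with $\ell=\ell_p=(2/3)^p$:
> 1. Follow the rotation for $n_h$ cycles. For each active arm, average the first $n_h$ samples obtained in this phase.
> 2. For each $k\in\mathcal B$ in turn, run the Dodge test on $J_k$. During skipped meetings, follow the rotation, timed from the start of the phase.
> 3. Replace each $J_k$ by the output $[b_k,b_k+\ell_{p+1}]$. Sort these left endpoints as $b_{(1)}\ge b_{(2)}\ge\cdots$.
> 4. Simultaneously move from $\mathcal B$ to $\mathcal A$ the arms with $b_k>b_{(M'+1)}+\ell_{p+1}$, and delete from $\mathcal B$ those with $b_k<b_{(M')}-\ell_{p+1}$.
>
> **Second stage.** If $j<M$, select forever the accepted arm with the $j$-th smallest label. If $j=M$, run the index policy below on the other $K-M+1$ arms, with fresh samples.

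The index policy samples each arm once, and then always selects an arm of largest index. An arm with $n$ samples and empirical mean $\widehat\mu_{k,n}$ has index
$$U_{k,n}=\sup\Big\{q\in[\widehat\mu_{k,n},1]:\ n\,\mathrm{kl}(\widehat\mu_{k,n},q)\le(1+\eta)\log\frac Tn\Big\},\qquad\eta=\tfrac14(\log T)^{-1/4}.$$
This is a variant of the indices of Lai (1987) and Ménard and Garivier (2017). DodgeTopM is deterministic and does not use the density $f$.

## 5. Theoretical Guarantees

### 5.1 Regret and Collisions on a Fixed Instance

**Theorem 9.** *There is a universal constant $C$ such that, for every $\mu$, DodgeTopM satisfies $\mathcal C_T(\mu)\le CKa_1/\Gamma_T^2$ and*
$$R_T(\mu)\le\sum_{k>M}\frac{2\mu_M^*(1-\mu_M^*)\log(T\Delta_{k,T}^2)+C(\log T)^{3/4}}{\Delta_{k,T}}+\frac{CKM^2\,9^h\log T}{\Gamma_T}+\frac{CKMa_1}{\Gamma_T^2}.$$
(Proved in Appendix B.3)

With $h=2$, the regret is $O(\log T)$ whenever $\Delta>0$, and there are $O(K\Gamma^{-2}\log\log T)$ collisions. With $h=h^*$, there are $O(K\Gamma^{-2})$ collisions for every horizon, which is the order in $\Gamma$ required by Theorem 5.

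### 5.2 The Price of Decentralization and the Minimal Number of Collisions

The last two terms in Theorem 9 are the cost of coordination. They involve only $\Gamma$, which is much less likely to be small than $\Delta$. This yields our main result.

**Theorem 10.** *For every continuous positive density $f$, DodgeTopM with depth $h^*$ satisfies*
$$\overline R_T=(\kappa_f+o(1))\log^2T\qquad\text{and}\qquad\overline{\mathcal C}_T=O(\log T).$$
*No centralized strategy has a smaller leading constant. Every strategy with $\overline R_T=O(T^{1/2-\alpha})$ for some $\alpha>0$ has $\overline{\mathcal C}_T=\Omega(\log T)$.* (Proved in Appendix B.4)

### 5.3 Fewer Collisions and Worst-Case Regret

Theorem 1.1 of Bubeck et al. (2021) gives a sensing-only strategy, with a shared seed, that has no collision with probability at least $1-1/T$. Its regret without collision penalties is $O(MK^{11/2}\sqrt{T\log T})$ for every $\mu$. Hence it has $\mathcal C_T\le1$, and the penalties add at most $M$ to its regret.

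Let DodgeTopM$(P)$ use depth $h^*$, and switch to that strategy for the remaining rounds if the first stage has not ended after $P$ phases.

**Theorem 11.** (Proved in Appendix B.5)

1. *There is $C=C(M,K,f)$ such that, for all $P\ge0$, DodgeTopM$(P)$ satisfies*
$$\overline{\mathcal C}_T\le C(P+1),\qquad\overline R_T\le C\log^2T+C(4/9)^P\sqrt{T\log T}.$$
2. *If $P$ is the least integer with $\ell_P\le T^{-1/4}$, then for every $\mu$,*
$$R_T(\mu)=\widetilde O\big(\min\{\sqrt T,\ \Delta^{-1}+\Gamma^{-2}\}\big).$$
3. *On every circle of radius $g\ge T^{-1/2}$, the strategy of part 2 has $\langle R_T\rangle=\widetilde O(\min\{\sqrt T,g^{-2}\})$. Every strategy has $\langle R_T\rangle\ge c\min\{\sqrt T,g^{-2}\}/\log T$, with $c=c(M)$.*

Part 1 shows that the exponential dependence on collisions in Theorem 6 is the right one. Part 3 shows that a single strategy is optimal on all these circles, up to logarithms.

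Part 2 is impossible with independent samples. In that model, Liu and Sellke (2022) show that worst-case regret $T^{1/2+\alpha}$ forces regret $\widetilde\Omega(\sqrt T)$ on some instance with $\Delta\ge T^{-\alpha}$. Our regret on all such instances is $\widetilde O(T^{2\alpha})$.

## 6. Conclusion and Future Work

Players who only sense their channels can match a central controller on average. To do so they must collide order $\log T$ times, although they never observe a collision.

Our lower bounds concern strategies that ignore collision feedback. Our algorithm uses known ranks, a known horizon, and exact agreement between simultaneous observations of an arm. It would be useful to know what survives when the sensors make rare independent errors. The exact constant in the $\Theta(\log T)$ number of collisions also remains open.

## Appendix A. Proofs of the Lower Bounds

Both appendices use the identity
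$$\mathrm{kl}(x,y)=\int_x^y\frac{u-x}{u(1-u)}\,du.\tag{1}$$

### A.1 Proof of Proposition 3

Let $T_k$ be the number of rounds in which somebody selects arm $k$. At most $M$ arms are selected per round, so
$$R_T(\mu)\ge\sum_{k:\,\mu_k<\nu_k}(\nu_k-\mu_k)\,\mathbb E_\mu[T_k].\tag{2}$$

Fix $\xi\in(0,1/2)$ and an arm $k$. Consider instances with $\nu_k\in[\xi,1-\xi]$ and $\mu_k=\nu_k-\delta$, where $\sqrt{(\log T)/T}\le\delta\le\xi^2$. Let $\lambda$ agree with $\mu$ except that $\lambda_k=\nu_k+\xi\delta$. By (1), $D=\mathrm{kl}(\mu_k,\lambda_k)$ satisfies
$$2\delta^2\le D\le\frac{(1+\xi)^2\delta^2}{2(1-\xi)^2\nu_k(1-\nu_k)}.$$

Under $\mu$, each round that uses arm $k$ loses at least $\delta$. Under $\lambda$, each round that omits it loses at least $\xi\delta$. The divergence between the two laws of the pooled observations is $x=D\,\mathbb E_\mu[T_k]$.

Apply the Bretagnolle-Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2) to $E=\{T_k\ge T/2\}$. It gives
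$$R_T(\mu)+R_T(\lambda)\ge\tfrac14\xi\delta Te^{-x}.$$
Let $a=\log(T\delta^2/\log T)\ge0$. From $x\ge a-e^{a-x}$ we obtain
$$\delta\,\mathbb E_\mu[T_k]\ge2\nu_k(1-\nu_k)\Big(\frac{1-\xi}{1+\xi}\Big)^2\frac a\delta-\frac{2\big(R_T(\mu)+R_T(\lambda)\big)}{\xi\log T}.$$

Integrate against $f(\mu)\,d\mu$ over these instances, and sum over $k$. By (2), the left side contributes at most $\overline R_T$. The last term contributes $O(\overline R_T/\log T)$, because $f$ is bounded above and below and $|d\lambda_k|=\xi\,d\delta$.

On the range of $\delta$, the measure $a\,d\delta/\delta$ has mass $(\frac14+o(1))\log^2T$. Only $O(\log T)$ of this mass lies outside any fixed neighbourhood of $0$. By uniform continuity of $f$,
$$\liminf_{T\to\infty}\frac{\overline R_T}{\log^2T}\ge\frac12\Big(\frac{1-\xi}{1+\xi}\Big)^2\sum_k\int_{\xi\le\nu_k\le1-\xi}\nu_k(1-\nu_k)f_k(0)\,d\mu_{-k}.$$
Let $\xi\to0$. ∎

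### A.2 Proof of Theorem 5

Let $N=3M\lceil g\sqrt T/\varepsilon\rceil$, so that $6\le N\le3MT$. Set $\varphi_i=\varphi_0+2\pi i/N$ and $\mu^i=\mu(\varphi_i)$. By Markov's inequality for a uniform offset, we can choose $\varphi_0$ such that
$$\frac1N\sum_{i}\sqrt{\mathcal C_T(\mu^i)}\le3\big\langle\sqrt{\mathcal C_T}\big\rangle,\qquad\frac1N\sum_iR_T(\mu^i)\le3\langle R_T\rangle.\tag{3}$$

Place at each $i\in\mathbb Z_N$ a copy of the player $j\equiv i\pmod M$. The *window* $W_i=\{i,\dots,i+M-1\}$ contains one copy of each player. Given an arm for every copy, call $W_i$ *bad* if the selections of its members have loss at least $g/2$ on the instance $\mu^i$.

The next lemma is an $M$-player form of the obstruction of Bubeck and Budzinski (2020) and Liu and Sellke (2022).

**Lemma 12.** *For every assignment of arms to the copies, some window is bad.*

*Proof.* Suppose not. A window loses at least $0.1$ if it contains a collision, omits one of the arms $4,\dots,M+1$, or uses an arm $k>M+1$. So $W_i$ uses each arm of $\{1,\dots,M+1\}$ once, except for one omitted arm $o_i\in\{1,2,3\}$. Its loss is
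$$g\Big(\max_{k\le3}\cos(\varphi_i-2\pi k/3)-\cos(\varphi_i-2\pi o_i/3)\Big).$$
The maximum is at least $1/2$, so the second cosine is positive. For $0\le i\le N$ there is therefore a unique integer $y_i\equiv o_i\pmod3$ with $|\varphi_i-2\pi y_i/3|<\pi/2$.

We have $y_N=y_0+3$. Also $\frac{2\pi}3|y_{i+1}-y_i|<\pi+\frac{2\pi}N\le\frac{4\pi}3$, so $|y_{i+1}-y_i|\le1$. Hence $o_i$ changes an odd number of times around the ring.

Define a permutation $\sigma_i$ of $\{1,\dots,M+1\}$ as follows. It sends $j\le M$ to the arm of the copy of player $j$ in $W_i$, and it sends $M+1$ to $o_i$. Consecutive windows share $M-1$ copies. Thus $\sigma_{i+1}=\sigma_i$ when $o_{i+1}=o_i$, and otherwise the two differ by a transposition. Since $\sigma_N=\sigma_0$, the number of changes is even, a contradiction. ∎

**The ring process.** All copies receive the same seed. In round $t$, each copy selects an arm by applying its strategy to its own past observations.

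Link two copies if they lie in a common window and select the same arm. Each connected component then receives a single Bernoulli sample, which all its members observe. The mean of this sample is $\mu^s_k$, where $k$ is the arm of the component and $s$ is its smallest element in $\{0,\dots,N-1\}$. Samples of different components are independent given the past.

Let $Z_t$ be the number of windows that contain a collision in round $t$. Every link lies in such a window. A component with several members is therefore covered by a connected union of at most $Z_t$ windows, so its members are within cyclic distance $MZ_t$ of each other. If a component on arm $k$ meets $W_i$, its mean thus differs from $\mu_k^i$ by at most
$$d_t=2\pi Mg(1+Z_t)/N .$$

Let $\tau$ be the first $t\le T$ such that $(g/N)^2\sum_{s\le t}Z_s^2>\varepsilon^2$, with $\tau=T+1$ if there is none. Stop the process after the arms of round $\tau$ are selected, before its samples are drawn. Since $g^2T/N^2\le\varepsilon^2$,
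$$\sum_{t<\tau}d_t^2\le16\pi^2M^2\varepsilon^2.\tag{4}$$
Let $Q$ be the law of the stopped process.

**Comparison with a true run.** Define $P_i$ in the same way as $Q$, except that the components meeting $W_i$ use the means $\mu^i$.

Within $W_i$, copies on the same arm lie in one component, and copies on different arms lie in different components. So under $P_i$, given the whole past, the window receives one independent $\mathrm{Bernoulli}(\mu^i_k)$ sample for each arm $k$ it selects. If we continue the window alone by this rule from round $\tau$ on, it has exactly the law of the $M$ players on $\mu^i$.

Let $L_i=dQ/dP_i$. It is a product of at most $M$ factors for each round $t<\tau$. Each factor has the form $1+V$, where $V$ is conditionally centered under $P_i$. All means lie in $[0.1,0.9]$, so $|V|\le10d_t$. For $p\ge2$, Hoeffding's lemma bounds the conditional expectation of $(1+V)^p\le e^{pV}$ by $e^{50p^2d_t^2}$.

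Both $d_t$ and the event $\{t<\tau\}$ are determined before the samples of round $t$. Hence the $p$-th power of the partial product up to round $t$, divided by $\exp(50Mp^2\sum_{s\le t,\,s<\tau}d_s^2)$, is a supermartingale under $P_i$. By (4),
$$\mathbb E_{P_i}[L_i^p]\le e^{Bp^2\varepsilon^2},\qquad B=800\pi^2M^3.\tag{5}$$

**The process reaches the horizon with probability at least one half.** Let $H_i$ be the number of rounds $t\le\min(\tau,T)$ with a collision in $W_i$. The comparison with a true run gives $\mathbb E_{P_i}[H_i]\le\mathcal C_T(\mu^i)$. By Cauchy-Schwarz and (5),
$$\mathbb E_Q\big[\sqrt{H_i}\big]\le e^{2B}\sqrt{\mathcal C_T(\mu^i)}.$$
The vector $(Z_t)_{t\le\min(\tau,T)}$ is the sum over $i$ of the collision indicator vectors of the windows. Its Euclidean norm is therefore at most $\sum_i\sqrt{H_i}$. By Markov's inequality and (3),
$$Q(\tau\le T)\le\frac g{\varepsilon N}\sum_i\mathbb E_Q\big[\sqrt{H_i}\big]\le\frac{3e^{2B}g}{\varepsilon}\big\langle\sqrt{\mathcal C_T}\big\rangle\le\frac12,$$
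provided that $c\le e^{-2B}/6$.

**Conclusion.** Fix $t\le T$. Let $E_{i,t}$ be the event that $\tau\ge t$ and $W_i$ is bad in round $t$. By Lemma 12, $\sum_iQ(E_{i,t})\ge1/2$. Two applications of Hölder's inequality, together with (5), give
$$\frac12\le e^{Bp\varepsilon^2}\sum_iP_i(E_{i,t})^{1-1/p}\le e^{Bp\varepsilon^2}N^{1/p}\Big(\sum_iP_i(E_{i,t})\Big)^{1-1/p}.$$
Take $p=2\sqrt{\log T}/\varepsilon\ge2$. Since $N\le3MT$, this yields $\sum_iP_i(E_{i,t})\ge\frac14e^{-C\varepsilon\sqrt{\log T}}$.

The comparison with a true run also gives $R_T(\mu^i)\ge\frac g2\sum_tP_i(E_{i,t})$. By (3),
$$\langle R_T\rangle\ge\frac{gT}{24N}\,e^{-C\varepsilon\sqrt{\log T}}.$$
The theorem follows from $N\le6M\max(1,g\sqrt T/\varepsilon)$. ∎

For the model with independent samples, use no links and replace $Z_t$ by $0$. Then $\tau=T+1$, and the same proof applies with no assumption on collisions.

### A.3 Proof of Theorem 6

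The variables $(m,g,\varphi)$ are cylindrical coordinates for $(\mu_1,\mu_2,\mu_3)$, with Jacobian $\frac{3\sqrt3}2g$. For $\Lambda\ge1$, draw $\omega$ uniformly in $\Omega$, and draw $\log(0.1/g)$ independently and uniformly in $[0,\Lambda]$. Then $g$ has density $1/(\Lambda g)$. Hence every $F\ge0$ satisfies
$$\mathbb E\big[g^2\langle F\rangle\big]\le\frac{C_0}\Lambda\int Ff\,d\mu,\tag{6}$$
where $C_0=C_0(M,K,f)$.

Let $c$ be the constant of Theorem 5, and take $\Lambda=1+2C_0\overline{\mathcal C}_T/c^2$. By (6) and Markov's inequality, $g^2\langle\mathcal C_T\rangle\le c^2$ with probability at least $1/2$. On this event, Jensen's inequality shows that Theorem 5 applies with $\varepsilon=1$. It gives $\langle R_T\rangle\ge cg\sqrt Te^{-C\sqrt{\log T}}$.

Now apply (6) to $R_T$, and use $g\ge0.1e^{-\Lambda}$:
$$\overline R_T\ge\frac c{2000\,C_0}\,e^{-3\Lambda}\sqrt T\,e^{-C\sqrt{\log T}}.$$
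Since $\log T\ge1$, the constant factors can be absorbed in the exponent. ∎

### A.4 Proof of Corollary 7

Suppose such a strategy exists. Since $\Delta\le1$, we may assume $1<\beta<2$. Choose $s\in(1/2,1/\beta)$ and a circle of radius $g=T^{-\gamma}$, where $0<\gamma<s-1/2$. For $0<u<1$, the formula $\Delta=\sqrt3g\sin\psi$ gives $\langle\Delta^{-u}\rangle=O(g^{-u})$.

As $R_T\ge0.3\,\mathcal C_T$, we get $\langle\sqrt{\mathcal C_T}\rangle\le T^{o(1)}g^{-\beta/2}=o(1/g)$. Theorem 5 then gives $\langle R_T\rangle\ge T^{1/2-o(1)}$.

On the other hand, $R_T\le(MT)^{1-s}R_T^s$ and $\beta s<1$. Hence $\langle R_T\rangle\le T^{1-s+\gamma+o(1)}$. This is a contradiction, because $1-s+\gamma<1/2$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Lemma 8

Let $G$ be the event that $|z_h-\mu_k|<w_h/8$ and that $|x^j-\mu_k|<w_h/8$ for all $j$. By Hoeffding's inequality, an average of $n_i$ samples deviates from $\mu_k$ by at least $w_i/8$ with probability at most $2e^{-a_i-3i}$. Hence
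$$\mathbb P(G^c)\le2(M+1)e^{-3}T^{-3}\le M/T^3 .$$

By construction, $\mathrm{dist}(z_i,I_i)\ge w_i/2$. So on $G$, for every player $j$ and every $1\le i\le h$,
$$|z_i-\mu_k|<\frac{w_i}8\quad\Longrightarrow\quad\mathrm{dist}(x^j,I_i)>\frac{w_i}2-\frac{w_i}8-\frac{w_h}8\ge\frac{w_h}4.\tag{7}$$

**Agreement.** On $G$, the last interval $I$ computed by player $j$ satisfies $\mathrm{dist}(x^j,I)>w_h/4$. Indeed, either she skipped the next meeting for this reason, or $I=I_h$ and (7) applies. Thus $x^j$ and $\mu_k$ lie outside $I$, on the same side.

Since $\theta\in I$, she outputs the left two thirds of $J$ exactly when $\mu_k<\theta$. This condition does not depend on $j$. Since $\theta$ lies in the middle third of $J$, the output contains $\mu_k$.

**Attendance.** On $G$, by (7), somebody attends meeting $i+1$ only if $|z_i-\mu_k|\ge w_i/8$. Using $e^{-a_i}\le1/a_{i+1}$ and $a_{i+1}\ge1$,
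$$\mathbb E[X\mathbb 1_G]\le n_1+\sum_{i=1}^{h-1}2n_{i+1}e^{-a_i-3i}\le\frac C{\ell^2}\Big(a_1+\sum_{i\ge1}(3i+4)\Big(\frac9{e^3}\Big)^i\Big)\le\frac{Ca_1}{\ell^2}.$$
The bound on $\sum_in_i$ follows from $a_i\le3\log T$ and $h\le C\log T$. ∎

### B.2 The Single-Player Index Policy

**Lemma 13.** *Run the index policy for at most $T$ rounds on arms whose largest mean is $\nu$. If arm $k$ has gap $\delta=\nu-\mu_k\ge T^{-1/2}$, then its number $T_k$ of selections satisfies*
$$\delta\,\mathbb E[T_k]\le\frac{2\nu(1-\nu)\log(T\delta^2)+C(\log T)^{3/4}}\delta+C\log T,$$
*where $C$ is universal.*

*Proof.* Let $\zeta=\eta\delta$ and $q=\nu-\zeta$. Let $\widehat\nu_n$ be the average of the first $n$ samples of a best arm. Let $E$ be the event that the index of this arm is below $q$ for some $n\le T$. For such an $n$ we have $\widehat\nu_n<q$, and (1) gives
$$\mathrm{kl}(\widehat\nu_n,\nu)\ge\mathrm{kl}(\widehat\nu_n,q)+\mathrm{kl}(q,\nu)\ge\frac{(1+\eta)\log(T/n)}n+2\zeta^2 .$$

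We use the maximal Chernoff inequality
$$\mathbb P\big(\exists n\ge s:\ \widehat\nu_n\le\nu,\ \mathrm{kl}(\widehat\nu_n,\nu)\ge y\big)\le e^{-sy}.$$
It follows from Ville's inequality for the likelihood ratio of the mean $x\le\nu$ with $\mathrm{kl}(x,\nu)=y$. Apply it on each block $s_r\le n<s_{r+1}$, where $s_r=(1+\eta)^r$, with $y=2\zeta^2+s_r^{-1}\max\{0,\log(T/s_{r+1})\}$. We obtain
$$T\,\mathbb P(E)\le\sum_{r\ge0}s_{r+1}e^{-2s_r\zeta^2}\le\frac{(1+\eta)^2}\eta\int_0^\infty e^{-2s\zeta^2}ds\le\frac1{\eta^3\delta^2}.$$

Outside $E$, arm $k$ is selected after $n\ge1$ samples only if $U_{k,n}\ge q$. In that case either $\widehat\mu_{k,n}>\mu_k+\zeta$, or $n\,\mathrm{kl}(\mu_k+\zeta,q)\le(1+\eta)\log(T/n)$.

By Hoeffding's inequality, the probabilities of the first alternative sum to at most $1/(2\zeta^2)$. The second alternative forces
$$n\le\delta^{-2}+\frac{(1+\eta)\log(T\delta^2)}{\mathrm{kl}(\mu_k+\zeta,q)},\qquad\text{where}\quad\mathrm{kl}(\mu_k+\zeta,q)\ge\frac{(1-2\eta)^2\delta^2}{2(\nu(1-\nu)+\delta)}$$
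by (1). Since $\eta\le1/4$, we have $(1+\eta)(1-2\eta)^{-2}\le1+16\eta$. Therefore
$$\mathbb E[T_k]\le\frac{2(1+16\eta)(\nu(1-\nu)+\delta)\log(T\delta^2)}{\delta^2}+\frac C{\eta^3\delta^2}.$$
Both $\eta\log T$ and $\eta^{-3}$ are $O((\log T)^{3/4})$, which proves the lemma. ∎

### B.3 Proof of Theorem 9

Fix a set $S^*$ of $M$ best arms. Extend the streams $Y_{k,t}$ beyond $T$, so that every phase that starts can be completed.

**An invariant.** Suppose that all tests before phase $p$ succeed, and that $M'\ge2$. We claim that the players hold the same state, and that:

- (a) $\mathcal A\subseteq S^*\subseteq\mathcal A\cup\mathcal B$, and $|\mathcal B|>M'$;
- (b) for every $k\in\mathcal B$, the interval $J_k$ has length $\ell_p$ and contains $\mu_k$;
- (c) any two active means differ by at most $3\ell_p$.

This holds for $p=0$. If it holds for $p$ and the tests of phase $p$ succeed, Lemma 8 preserves (b) and the agreement between the players.

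In step 4, the $i$-th largest active mean lies in $[b_{(i)},b_{(i)}+\ell_{p+1}]$. So an accepted arm is strictly better than the $(M'+1)$-th best active arm, and a deleted arm is strictly worse than the $M'$-th. This preserves the inclusions in (a), also when the first stage ends.

At most $|\mathcal B|-M'$ arms are deleted. If exactly that many are, then $b_{(M'+1)}<b_{(M')}-\ell_{p+1}$, so $M'$ arms are accepted and the stage ends. Otherwise $|\mathcal B|>M'$ still holds afterwards.

Finally, every arm that stays active has $|b_k-b_{(M')}|\le\ell_{p+1}$. This gives (c), and the claim follows.

**Which phases are run.** Under the invariant, $\mathcal B$ contains at least two arms of $S^*$ and at least one other arm. By (c),
$$\Gamma\le3\ell_p.\tag{8}$$
Phase $p-1$ lasts at least $\ell_{p-1}^{-2}$ rounds. So phase $p$ starts before the horizon only if $\ell_p\ge\frac23T^{-1/2}$. In all cases, $\ell_p\ge\Gamma_T/3$.

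At most $T$ phases start. By Lemma 8 and a union bound up to the first failure, some test fails with probability at most $KM/T^2$. This event adds at most $KM/T\le K$ to $\mathcal C_T$, and at most $KM$ to $R_T$. It remains to bound the contribution of the runs in which all tests succeed.

**The first stage.** Phase $p$ has at most $CKM9^h\ell_p^{-2}\log T$ rounds. A round in which nobody attends a meeting follows the rotation. It has no collision, and by (a) and (c) its loss is at most $3M\ell_p$.

Given the past, Lemma 8 bounds the expected number of other rounds of the phase by $CKa_1/\ell_p^2$. Each of them loses at most $M$. Hence phase $p$ contributes at most
$$\frac{CKa_1}{\ell_p^2}\ \text{ to }\mathcal C_T,\qquad\frac{CKM^29^h\log T}{\ell_p}+\frac{CKMa_1}{\ell_p^2}\ \text{ to }R_T.\tag{9}$$
Summing these geometric series over $\ell_p\ge\Gamma_T/3$ gives the collision bound and the last two terms of the regret bound.

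**The second stage.** There is no collision. The first $M-1$ players occupy arms of $S^*$. Player $M$ faces the remaining arm of $S^*$, whose mean is some $\nu\ge\mu_M^*$, together with the $K-M$ arms outside $S^*$. The regret of the team is her single-player regret.

Fix $k>M$ and let $\delta=\nu-\mu_k^*\ge\Delta_k$. If $\delta<T^{-1/2}$, the corresponding arm costs at most $\sqrt T=1/\Delta_{k,T}$. Otherwise $\delta\ge\Delta_{k,T}$, and we apply Lemma 13 with
$$\nu(1-\nu)\le\mu_M^*(1-\mu_M^*)+\delta,\qquad\frac{\log(T\delta^2)}\delta\le\frac{\log(T\Delta_{k,T}^2)+1}{\Delta_{k,T}}.$$
The second inequality uses $2\log y\le y$ for $y=\delta/\Delta_{k,T}$. Summing over $k$ gives the first term of the theorem, plus a term $CK\log T$ that is absorbed by the second. ∎

### B.4 Proof of Theorem 10

For uniform means, $\Gamma$ is a sum of two spacings, so it has the $\mathrm{Beta}(2,K-1)$ law. Under $f$, its density at $x$ is therefore at most $K^2x\max f$. Taking expectations under $f$,
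$$\mathbb P(\Gamma\le x)=O(x^2),\qquad\mathbb E[\Gamma_T^{-1}]=O(1),\qquad\mathbb E[\Gamma_T^{-2}]=O(\log T).\tag{10}$$
With $h=h^*$ we have $a_1=1$ and $9^h=O(\log\log T)$. Theorem 9 then gives $\overline{\mathcal C}_T=O(\log T)$, and its last two regret terms average to $O(\log T\log\log T)$.

For the first term, sum over the arms rather than over their ranks. Almost surely, arm $k$ is suboptimal exactly when $\delta=\nu_k-\mu_k>0$, and then $\mu_M^*=\nu_k$. Since $\int_0^1d\delta/\max(\delta,T^{-1/2})=O(\log T)$, the average of the first term is
$$\sum_k\int2\nu_k(1-\nu_k)\int_{T^{-1/2}}^1\frac{\log(T\delta^2)}\delta f_k(\delta)\,d\delta\,d\mu_{-k}+O\big((\log T)^{7/4}\big),$$
where $f_k(\delta)=0$ for $\delta>\nu_k$.

The measure $\log(T\delta^2)\,d\delta/\delta$ on $[T^{-1/2},1]$ has mass $\frac14\log^2T$. After normalization it converges to the point mass at $0$. By bounded convergence, the display equals $(\kappa_f+o(1))\log^2T$.

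Proposition 3 gives the matching lower bound. The last assertion follows by taking logarithms in Theorem 6. ∎

### B.5 Proof of Theorem 11

Failures of tests are handled as in Appendix B.3. When all tests succeed, the players agree on whether and when to switch. By (8), they switch only if $\Gamma\le3\ell_P$. Until a switch, the run coincides with that of DodgeTopM.

**Part 1.** By (8), (9) and (10), each of the $P$ phases contributes $O(\ell_p^2\cdot\ell_p^{-2})=O(1)$ to $\overline{\mathcal C}_T$. The rounds after a switch contribute at most $1$.

The rounds that do not follow a switch contribute $O(\log^2T)$ to $\overline R_T$, by Theorem 10. A switch has probability $O(\ell_P^2)=O((4/9)^P)$ under $f$, and it is followed by regret $O(\sqrt{T\log T})$.

**Part 2.** If $\Gamma>3T^{-1/4}$, there is no switch. Theorem 9 gives regret $\widetilde O(\Delta_{M+1,T}^{-1}+\Gamma^{-2})$, and both terms are at most $\sqrt T$.

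If $\Gamma\le3T^{-1/4}$, then $\sqrt T\le9\Gamma^{-2}$, so it is enough to prove the bound $\widetilde O(\sqrt T)$. Every phase that is run has $\ell_p>T^{-1/4}$, so the first stage costs $\widetilde O(\sqrt T)$ by (9). The second stage and the strategy used after a switch each cost $\widetilde O(\sqrt T)$ as well.

**Part 3.** On a circle, $\Gamma\ge3g/2$ and $\langle\min(\sqrt T,\Delta^{-1})\rangle=O(g^{-1}\log T)$. The upper bound follows from part 2.

For the lower bound, take $\varepsilon=(\log T)^{-1/2}$ in Theorem 5. If its hypothesis holds, then $\langle R_T\rangle\ge ce^{-C}\sqrt{T/\log T}$, because $gT\ge\sqrt T$. If it fails, then
$$\langle R_T\rangle\ge0.3\,\big\langle\sqrt{\mathcal C_T}\big\rangle^2>\frac{0.3\,c^2}{g^2\log T}.\qquad∎$$
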